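# Combining Separately Trained Class Models Requires Nearly Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative classifier fits one model to each class and compares two scores at the test point. Goldberg asked whether such class-by-class training is as powerful as PAC learning. We show that it is weaker, and that no rule for combining the models with little communication closes the gap. Two learners each hold $m$ examples of one class, both see the test point, and they interact for $c$ rounds. Each round transmits a bit or compares two real numbers. For affine subspaces of $\mathbb F_2^n$ and their complements, error $\epsilon\le 1/16$ with $m\ge1/\epsilon$ requires $(c+\log m)\log m=\Omega(n\log(1/\epsilon))$. With polynomially many examples and error $1/16$, a single prediction therefore needs $\Omega(n/\log n)$ rounds, and $O(n)$ rounds suffice. In fixed dimension over a large field, we determine the number of rounds up to a constant factor over a wide range of sample sizes. We also prove polynomial lower bounds for Boolean halfspaces and for combination rules trained jointly on both classes. All bounds are unconditional.

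**Index Terms.** Generative classifiers, discriminant functions, PAC learning, communication complexity.

## I. Introduction

Many classifiers are built by modelling each class separately. The models can be trained in parallel, and no party needs another party's data. The statistical cost of this design has been studied for particular pairs of methods, such as naive Bayes and logistic regression [1], [2], or Gaussian fitting and margin maximization [3].

Goldberg [4], [5] gave a distribution-free formulation. Each class's examples are turned into an arbitrary real-valued discriminant function, and the larger value wins. He found such algorithms for several classes, including parities, unions of intervals and linear separators in the plane. He asked whether the restriction makes learning harder than ordinary PAC learning. Long, Servedio and Simon [6] separated generative from discriminative learning for a specially designed family of distributions, under the rule that compares two likelihoods.

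A lower bound against one comparison does not show that separate training is at fault, since the combination rule might be to blame. Each model could report several scores, or answer follow-up questions from the other model. A small combining layer could also be trained on both classes, as in hybrid classifiers [7]. The underlying question is how much the two sides must tell each other to classify one point.

Lower bounds for distributed learning [8]–[10] do not answer this question. They concern agreeing on a hypothesis or deciding whether a sample is separable. Here both parties see the test point and only need its label. On a finite domain with unlimited data, one bit suffices: a learner announces whether the point lies in its support. Any lower bound must therefore couple communication with sample size. Table I compares the settings.

**Table I. Ways of learning from separated classes.**

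| Setting | What is exchanged | Required output |
|---|---|---|
| Discriminant functions [4]–[6] | One comparison | Label of the test point |
| Distributed learning [8]–[10] | Arbitrary messages | A hypothesis or a separability verdict |
| This paper | Arbitrary messages and comparisons | Label of the test point |

We construct class distributions from trees of nested affine subspaces. One branch of the first class's tree is the second class's tree intersected with a random hyperplane. A test point from that branch belongs to the first class, yet it looks like a fresh example to both learners. Intersecting with a random hyperplane also makes every statistic of one learner's data almost uncorrelated with every statistic of the other's. A short conversation consequently cannot reveal which tree was cut from which.

Our contributions are the following.

- **A lower bound for arbitrary combination rules.** We prove a trade-off between communication, sample size and error for a class that is PAC learnable in polynomial time. It holds at constant error, and its one-round case answers Goldberg's question.
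- **Halfspaces and hybrid classifiers.** With polynomially many examples, halfspaces on $\{0,1\}^D$ need $\Omega(\sqrt D/\log D)$ rounds at inverse-polynomial error. A further bound allows a combination rule trained on both classes.
- **Matching protocols.** At constant error and polynomial sample size, our bound on the Boolean cube is tight up to a logarithmic factor. In fixed dimension it is tight up to a constant factor.

## II. Preliminaries

All domains are finite, and logarithms have base 2. An *instance* of a concept class $\mathcal H$ is a pair of distributions $(p_+,p_-)$ such that some $h\in\mathcal H$ equals $y$ on the support of $p_y$, for both labels $y=\pm1$.

In an **$(m,c)$-protocol**, learner $y$ receives $m$ independent examples from $p_y$. Both learners receive the test point $x$ and a shared random seed. In each of $c$ rounds, they compute real numbers $u_+$ and $u_-$ from their own information, and both are told whether $u_+>u_-$. The prediction $\hat y$ is a function of $x$, the seed and the $c$ outcomes. Computation is unrestricted.

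The interaction is that of Krajíček's real communication game [11]. Goldberg's classifiers have $c=1$. A round can transmit a bit in either direction, so all $c$-bit protocols are included. So is any fixed rule that applies $c$ linear threshold units to arbitrarily many real scores from the two models and then combines their outputs. Messages sent during training count towards $c$.

Let $e_y$ be the probability that $\hat y\ne y$ when $x\sim p_y$, taken also over the samples and the seed. With class priors $\tau_\pm$, the risk is
$$R=\tau_+e_++\tau_-e_-. \tag{1}$$
Our lower bounds use $\tau_+=\tau_-=1/2$. A protocol *has risk at most $\epsilon$* if this balanced risk is at most $\epsilon$ on every instance. An $(\epsilon,\delta)$-PAC guarantee gives risk at most $\epsilon+\delta$. Our upper bounds control both $e_y$, so they hold for all priors.

A *flat* is an affine subspace, and spans are affine spans. Let $\mathcal F(q,N)$ consist of the classifiers on $\mathbb F_q^N$ for which one of the two classes is a flat. We call that class *inner* and the other *outer*. The VC dimension of $\mathcal F(q,N)$ is $O(N)$. The span of one of the two samples always gives a consistent hypothesis, as in the closure algorithm [12]. The class is therefore PAC learnable in polynomial time.

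## III. General Lower Bound

This section builds the hard instances, describes what the learners see, and bounds the risk.

### A. Generation of Hard Instances

Fix integers $N,B\ge2$ and a prime power $q$, and put $M=B^{N-1}$. Let $\mathcal T$ be the tree of strings over $\{1,\dots,B\}$ of length less than $N$. Its root is $\varnothing$, and it has $M$ leaves.

An *array* $\Phi=(\phi_v)_{v\in\mathcal T}$ assigns an affine form on $\mathbb F_q^N$ to every node. The path to a leaf $\ell$ carries $N$ forms. If their linear parts are independent, let $z_\ell(\Phi)$ be their unique common zero. Otherwise call the path *degenerate* and put $z_\ell(\Phi)=0$. Let $p_\Phi$ be the law of $z_\ell(\Phi)$ for a uniform leaf $\ell$.

Draw independent uniform affine forms for all strings in $\mathcal T\cup\{1v:v\in\mathcal T\}$, and define
$$\Phi^{\rm in}=(\phi_v)_{v\in\mathcal T},\qquad \Phi^{\rm out}=(\phi_{1v})_{v\in\mathcal T}. \tag{2}$$
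Given an *orientation* $s\in\{\pm1\}$, set $p_s=p_{\Phi^{\rm in}}$ and $p_{-s}=p_{\Phi^{\rm out}}$.

Call the draw *valid* if neither array has a degenerate path and $\phi_\varnothing$ is nonzero at every outer leaf point. For either orientation, a valid draw is an instance of $\mathcal F(q,N)$ whose inner class is the hyperplane $\{\phi_\varnothing=0\}$.

**Lemma 1.** *The draw is invalid with probability at most $5M/q$.*

Appendix A proves this.

### B. The Two Views at an Ambiguous Test Point

For a list $I$ of $m$ leaves, let $\operatorname{view}(\Phi,I)$ consist of the points $(z_\ell(\Phi))_{\ell\in I}$ and the zero set of the root form of $\Phi$. For uniform $I$, this is a training sample together with a hyperplane containing the class's support, provided the draw is valid. The extra information will be useful for halfspaces.

Draw a test point $x=z_\ell(\Phi^{\rm in})$ with $\ell$ uniform. Let $\mathcal E$ be the event that $\ell$ begins with 1. It has probability $1/B$ and is independent of the forms.

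We approximate the experiment conditioned on $\mathcal E$ by a simpler one. Put $\Omega=(\mathbb F_q^N)^{\mathcal T}$. For $A\in\Omega$, let $\Phi[x,A]$ be the array of forms
$$z\longmapsto\langle A_v,z-x\rangle+b_v, \tag{3}$$
where $b_v=0$ if $v$ consists only of ones, including $v=\varnothing$, and $b_v=1$ otherwise.

Define a law $\mu$ on pairs $(A,A')\in\Omega^2$ as follows. Draw $A$ uniformly. For every non-leaf $v$, draw an independent uniform $t_v\in\mathbb F_q$ and set
$$A'_v=A_{1v}+t_vA_\varnothing. \tag{4}$$
For every leaf $v$, draw $A'_v$ independently and uniformly. Both marginals of $\mu$ equal the uniform law $\nu$ on $\Omega$.

**Lemma 2.** *Let $I,I'$ be independent uniform lists of $m$ leaves. Conditioned on $\mathcal E$, the triple*
$$\big(x,\ \operatorname{view}(\Phi^{\rm in},I),\ \operatorname{view}(\Phi^{\rm out},I')\big)$$
*is within total variation distance $m/M+4M/q$ of*
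$$\big(x,\ \operatorname{view}(\Phi[x,A],I),\ \operatorname{view}(\Phi[x,A'],I')\big). \tag{5}$$
*In (5), $x$ is uniform, $(A,A')\sim\mu$, and $x$, $(A,A')$, $I$, $I'$ are independent.*

Appendix B proves this. In (5), each view has the same law, so neither learner alone can detect the orientation. The next lemma controls the dependence between the views.

**Lemma 3.** *On $L^2(\nu)$, let $(PG)(A)=\mathbb E_\mu[G(A')\mid A]$, and let $\Pi$ be the projection onto the constants. Then $\|P-\Pi\|\le q^{-1/2}$.*

Appendix C proves this by Fourier analysis.

### C. Risk Bound

Lemma 3 bounds bit protocols through the discrepancy method [13]. The following lemma also covers comparisons of unlimited precision.

**Lemma 4.** *Consider a deterministic $c$-round protocol in which each learner holds an element of $\Omega$. Its probability of predicting $+1$ under $\mu$, or under $\mu$ with the coordinates exchanged, differs from that under $\nu\otimes\nu$ by at most $2^{3c+12}q^{-1/2}+1/30$.*

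**Theorem 1.** *Suppose that*
$$m\le M/16,\qquad \log q\ge\max\{8+\log M,\ 6c+32\}. \tag{6}$$
*Then every $(m,c)$-protocol has risk greater than $1/(8B)$ on some valid instance of Section III-A. This remains true if each learner is also given the zero set of its root form.*

Appendices D and E prove these two statements.

## IV. From the General Bound to Specific Learning Problems

### A. Case 1: Flats in Fixed Dimension

**Corollary 1.** *Let $N\ge2$, $\epsilon\le1/16$ and $q\ge2^8(8\epsilon)^{-(N-1)}$. If an $(m,c)$-protocol for $\mathcal F(q,N)$ has risk at most $\epsilon$, then*
$$m>\tfrac1{16}(16\epsilon)^{-(N-1)}\qquad\text{or}\qquad c>\tfrac16(\log q-32).$$

*Proof.* Apply Theorem 1 with $B=\lfloor1/(8\epsilon)\rfloor$, which lies between $1/(16\epsilon)$ and $1/(8\epsilon)$. ∎

An example has about $N\log q$ bits. For fixed $N$ and sample sizes below this threshold, the conversation must therefore be as long as a constant fraction of an example.

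### B. Case 2: Affine Subspaces of the Boolean Cube

**Corollary 2.** *Let $\epsilon\le1/16$ and $m\ge1/\epsilon$. Every $(m,c)$-protocol for $\mathcal F(2,n)$ with risk at most $\epsilon$ satisfies*
$$(c+\log m)\log m>\frac{n\log(1/\epsilon)}{160}. \tag{7}$$

Appendix F chooses the parameters. For $m=n^{O(1)}$, the bound gives $c=\Omega(n/\log n)$ at error $1/16$, and $c=\Omega(n)$ at error $1/n$. Taking $c=1$ shows that a class learnable in polynomial time need not be learnable by discriminant functions from polynomially many examples, even to constant error.

### C. Case 3: Halfspaces

**Theorem 2.** *Let $\epsilon\le1/(64\sqrt D)$ and $m\ge1/\epsilon$. Every $(m,c)$-protocol for halfspaces on $\{0,1\}^D$ with risk at most $\epsilon$ satisfies*
$$(c+\log m)\log m>\sqrt D/24. \tag{8}$$

A hyperplane over a prime field splits into a few integer hyperplanes, each of which becomes a halfspace after a quadratic lifting. Appendix G turns this observation into a reduction.

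### D. Case 4: Jointly Trained Combination Rules

We model joint training by $K$ bits of *advice* given to both learners. The advice may depend arbitrarily on the instance, both samples and the seed, but not on the test point. It can encode the weights of any combining layer that fits in $K$ bits, however those weights were obtained.

Let $\mathcal F_T(n)$ consist of the classifiers on $\{1,\dots,T\}\times\mathbb F_2^n$ whose restriction to each *tag* $t\in\{1,\dots,T\}$ belongs to $\mathcal F(2,n)$. This class is also PAC learnable in polynomial time.

**Theorem 3.** *Let $m\ge T\ge240$. Suppose that a protocol for $\mathcal F_T(n)$ uses $m$ examples per class, receives $K$ bits of advice, exchanges $c$ bits, and has risk at most $1/32$. Then*
$$K>T/60\qquad\text{or}\qquad(c+\log m)\log m>n/28. \tag{9}$$

Appendix H proves this. The order of the bound on $K$ is optimal. With $T$ advice bits naming the inner class at every tag, that class's learner only has to announce whether the test point lies in its span for the tag.

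## V. Matching Protocols

### A. Few Examples

**Theorem 4.** *For every $\epsilon\in(0,1)$, the class $\mathcal F(q,N)$ has a protocol with $e_+,e_-\le\epsilon$ that uses $m=\lceil2(N+1)/\epsilon\rceil$ examples per class and exchanges at most*
$$3+\min\{N+1,\lceil2/\epsilon\rceil\}\,N\lceil\log q\rceil$$
*bits.*

Appendix I gives the protocol. At error $1/16$ it uses $O(n)$ bits for $\mathcal F(2,n)$. For fixed $N$ it uses $O(\log q)$ bits at every error.

### B. One Comparison

With enough examples, Goldberg's single comparison suffices. Both learners run the following variant of greedy weighted set cover [14].

**Algorithm 1.** Input: a sample of size $m$ and a parameter $\eta\in(0,1)$.

1. Let $U$ be the sample, counted with multiplicity.
2. While $|U|>\eta m$, choose a flat $C$ maximizing $\theta=\eta^{\dim C}|U\cap C|/m$. Record $(C,\theta)$ and remove the points of $C$ from $U$.
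3. Output the score $F(x)=\max\{\theta:(C,\theta)\text{ was recorded and }x\in C\}$, with $\max\varnothing=0$.

**Theorem 5.** *Take $\eta=\epsilon/8$ and predict $+1$ exactly when $F_+(x)>F_-(x)$. Then*
$$m=O\big(N^2(8/\epsilon)^{N+2}\log^2(8/\epsilon)\big)$$
*examples per class give $e_+,e_-\le\epsilon$ on $\mathcal F(q,N)$, for every $q$.*

Appendix J proves this. Table II combines Corollary 1 with Theorems 4 and 5.

**Table II. Optimal number of rounds for $\mathcal F(q,N)$, for fixed $N\ge3$, small $\epsilon$ and large $q$.**

| Examples per class | Rounds |
|---|---|
| From order $\epsilon^{-1}$ to order $\epsilon^{-(N-1)}$ | $\Theta(\log q)$ |
| Order $\epsilon^{-(N+2)}\log^2(1/\epsilon)$ or more | $1$ |

## VI. Conclusion

Separately trained class models can fail even when they may be combined interactively. For affine subspaces and polynomial sample sizes, predicting one label to constant error costs almost as much communication as sending a training example. Polynomial communication is also necessary for halfspaces, and a small jointly trained layer does not remove the obstacle in general.

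Three questions remain open. The upper and lower bounds on the Boolean cube differ by a factor of order $\log m$ at constant error. The halfspace bound requires inverse-polynomial error. Finally, we do not know whether monomials force polynomial communication.

## Appendix

### A. Proof of Lemma 1

A family of $N$ independent uniform vectors in $\mathbb F_q^N$ is linearly dependent with probability at most $\sum_{i=1}^Nq^{-i}\le2/q$. The two arrays have $2M$ paths in total. The outer array is independent of $\phi_\varnothing$, so each of its $M$ leaf points is a zero of $\phi_\varnothing$ with probability $1/q$. A union bound gives $5M/q$. ∎

### B. Proof of Lemma 2

Permuting children within the subtree of node 1 preserves the law of the forms and both class distributions. We may therefore assume that the test leaf is $1^{N-1}$. We change the experiment in four steps.

*Step 1: plant the test point.* If the path to the test leaf is nondegenerate, its constant terms are in bijection with its common zero $x$. At a cost of $2/q$ in total variation, we may thus draw $x$ uniformly and take the forms on this path to be $\langle a_v,z-x\rangle$, with independent uniform $a_v$. Write every other form as $\langle a_v,z-x\rangle+b_v$. The pairs $(a_v,b_v)$ are uniform and independent of each other, of $x$, and of the path.

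*Step 2: alter one outer leaf.* Set $b_{1^N}=0$. This form does not occur in the inner array. In the outer array it affects only the leaf $1^{N-1}$, which belongs to $I'$ with probability at most $m/M$.

*Step 3: normalize.* There are at most $3M$ forms. Except with probability $3M/q$, every form whose index is not all ones has $b_v\ne0$. Divide each such form by $b_v$. This changes no zero set and no linear dependence. If $b_v=0$, keep $a_v$ and reset $b_v$ to 1. The resulting vectors $a_v$ are still independent and uniform, and the constants are now those of (3) in both arrays.

*Step 4: add multiples of the root.* Draw independent uniform $t_v\in\mathbb F_q$ for the non-leaves $v\in\mathcal T$. Put $A_{1v}=a_{1v}-t_va_\varnothing$ for these $v$, and $A_w=a_w$ at all other nodes $w\in\mathcal T$. Put $A'_v=a_{1v}$ for all $v\in\mathcal T$.

The root form has constant $b_\varnothing=0$ and lies on every inner path. Step 4 therefore applies elementary row operations to each inner path's system of equations. It changes neither degeneracy nor any leaf point, and it leaves both root forms unchanged.

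For each fixed $t$, the element $A$ is uniform, so $A$ is independent of $t$. The leaf entries of $A'$ are independent of both, and (4) holds. Hence $(A,A')\sim\mu$. The total cost is at most $2/q+m/M+3M/q\le m/M+4M/q$. ∎

### C. Proof of Lemma 3

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. The functions
$$\chi_U(A)=\chi\Big(\sum_v\langle U_v,A_v\rangle\Big),\qquad U\in\Omega,$$
form an orthonormal basis of $L^2(\nu)$. If $U_v\ne0$ at some leaf, then $P\chi_U=0$. Otherwise, averaging over the $t_v$ in (4) gives
$$(P\chi_U)(A)=\chi\Big(\sum_{v\text{ non-leaf}}\langle U_v,A_{1v}\rangle\Big)\,
\mathbf 1\big[\langle U_v,A_\varnothing\rangle=0\text{ for all }v\big].$$
Given $A_\varnothing$, the vectors $A_{1v}$ are independent and uniform. These functions are therefore orthogonal for distinct $U$. For $U\ne0$, the indicator equals 1 with probability at most $1/q$, so $\|P\chi_U\|^2\le1/q$. Since $P$ fixes the constants, the claim follows. ∎

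### D. Proof of Lemma 4

We first simulate the comparisons by bits. The inputs consistent with the bits sent so far form a rectangle $X\times Y$. Let $u_+,u_-$ be the scores of the pending comparison, and let $\theta$ be a median of $u_+$ under the uniform law on $X$. A *trial* uses two bits:

- The negative learner announces whether $u_-<\theta$.
- If so, the positive learner announces whether $u_+\ge\theta$. If not, it announces whether $u_+\le\theta$.

If the second answer is yes, the comparison is determined and the trial *succeeds*. Otherwise we repeat on the smaller rectangle. Under $\nu\otimes\nu$, each trial succeeds with conditional probability at least $1/2$.

Stop after $k=3c+12$ trials, counting trials after the protocol has finished as successes. The number $Z$ of successes satisfies $\mathbb E\,2^{-Z}\le(3/4)^k$. Under $\nu\otimes\nu$, the simulation is therefore unfinished with probability at most
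$$2^c(3/4)^k\le(3/4)^{12}<1/30.$$

The transcripts partition $\Omega^2$ into at most $4^k$ rectangles $X_i\times Y_i$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\sum_i\big|\mu(X_i\times Y_i)-\nu(X_i)\nu(Y_i)\big|
\le q^{-1/2}\sum_i\sqrt{\nu(X_i)\nu(Y_i)}\le2^kq^{-1/2}.$$

The event $\{\hat y=+1\}$ contains the finished rectangles with output $+1$. It is contained in their union with the unfinished rectangles. The product measures of these two unions differ by less than $1/30$, which proves the bound for $\mu$. Exchanging the coordinates replaces $P$ by its adjoint, for which the same norm bound holds. ∎

### E. Proof of Theorem 1

Extend the protocol arbitrarily to inputs arising from invalid draws. First consider experiment (5). Fix $x$, the seed, and the leaf lists of the positive and negative learners. The protocol becomes a deterministic protocol on $\Omega^2$, and it is the same protocol for both orientations. Its input has law $\mu$ when $s=+1$, and law $\mu$ with the coordinates exchanged when $s=-1$.

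Let $\pi$ be its probability of predicting $+1$ under $\nu\otimes\nu$. By (6), the bound in Lemma 4 is at most $1/16+1/30<0.1$. The error probabilities for the two orientations are thus at least $1-\pi-0.1$ and $\pi-0.1$. Their sum is at least $0.8$, and remains so after averaging over the fixed quantities.

Now return to the original experiment, with $x$ drawn from the inner class. By (6), $m/M+9M/q\le25/256<0.1$. Lemmas 1 and 2 give
$$\sum_{s=\pm1}\Pr_s[\text{valid draw and }\hat y\ne s\mid\mathcal E]\ge0.6.$$
The inner class has prior $1/2$, and $\Pr[\mathcal E]=1/B$. Averaging over the draw and the two orientations, some valid instance has risk at least $0.6/(4B)>1/(8B)$. ∎

### F. Proof of Corollary 2

Let $B=\lfloor1/(8\epsilon)\rfloor$. Then $B\ge\max\{2,1/(16\epsilon)\}$, so $\log B\ge\frac15\log(1/\epsilon)$. Also $B\le m/8$ and $\log m\ge4$.

Choose the least $N$ with $M=B^{N-1}\ge16m$. Then $M\le2m^2$ and
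$$N\le2+\frac{\log(16m)}{\log B}\le\frac{4\log m}{\log B}\le\frac{20\log m}{\log(1/\epsilon)}.$$
Put $r=\lceil\max\{8+\log M,6c+32\}\rceil$. Then $r\le8(c+\log m)$, and $q=2^r$ satisfies (6).

If $Nr\le n$, there is an $\mathbb F_2$-linear embedding of $\mathbb F_q^N$ into $\mathbb F_2^n$, and it maps hyperplanes to flats. Theorem 1 then gives risk greater than $1/(8B)\ge\epsilon$, a contradiction. Hence $n<Nr$, which implies (7). ∎

### G. Proof of Theorem 2

Put $n=\lfloor\sqrt D\rfloor$, $N=\lceil2\log m\rceil+5$ and $r=\max\{N+8,6c+45\}$. Since $\log m\ge6$, we have $N\le3\log m$ and $r\le8(c+\log m)$. It suffices to show $Nr\ge n+1$, so suppose that $Nr\le n$.

Choose a prime $q$ with $2^{r-1}<q<2^r$. Theorem 1 applies with $B=2$ to $(m^2,c+2)$-protocols. We contradict it by constructing one with risk at most $1/16$ on every valid instance.

*Slices.* Let $\beta(z)\in\{0,1\}^n$ be the binary encoding of $z\in\mathbb F_q^N$, padded with zeros. For each hyperplane $G$, fix integers $w_0,\dots,w_n\in[0,q)$ such that $z\in G$ exactly when $q$ divides
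$$L_G(z)=w_0+\sum_iw_i\beta_i(z).$$
Then $G$ is partitioned into the *slices* $\{L_G=jq\}$, for $0\le j\le n$. A slice is also described by $(L_G-jq)^2<1$. It is therefore cut out by a halfspace in the Boolean variables $\beta_i\beta_k$, $i\le k$. There are at most $D$ such variables.

*The protocol.* Each learner knows its root hyperplane. It withdraws if $x$ is outside this hyperplane, or if fewer than $m$ of its $m^2$ examples lie in the slice containing $x$. Two rounds announce these decisions. If exactly one learner withdraws, the other wins. If both withdraw, the prediction is arbitrary. Otherwise they run the halfspace protocol on the lifted test point, each using its first $m$ examples from its own slice.

*Its risk.* Among $m^2+1$ points of a hyperplane, at most $(n+1)m$ lie in slices that contain at most $m$ of them. By exchangeability, the learner of the true class withdraws with probability at most
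$$\frac{(n+1)m}{m^2+1}\le\frac1{32}.$$

Any other error requires that neither learner withdraws, so $x$ belongs to the inner class. Fix an inner slice $j$ and an outer slice $k$, both of positive mass under their respective distributions. The two conditional distributions lift to a halfspace instance, because the outer distribution avoids the inner hyperplane.

Extend both samples to infinite independent sequences. The first $m$ points in each fixed slice are then independent draws from its conditional distribution. On these points, the halfspace protocol misclassifies a test point from slice $j$ with probability at most $2\epsilon$. Summing over $k$ and averaging over $j$ bounds this contribution to the inner error by $2(n+1)\epsilon\le1/16$.

The balanced risk is thus at most $1/32+\frac12\cdot\frac1{16}=1/16$. ∎

### H. Proof of Theorem 3

We combine a spectral XOR bound, as in [15], with a union bound over the advice, in the spirit of [16].

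Suppose that both alternatives in (9) fail. Take $B=2$, $N=\lceil2\log m\rceil+7$, $r=c+\lceil6\log m\rceil$ and $q=2^r$. Then $Nr\le28(c+\log m)\log m\le n$, so $\mathbb F_q^N$ embeds into $\mathbb F_2^n$. Moreover,
$$M\ge64Tm,\qquad q\ge2^{10}TM,\qquad (2^c/q)^{1/2}\le1/8.$$

For every tag $t$, independently draw the forms, a uniform orientation $s_t$, $m$ examples of each class, and an inner test point $x_t$. Each class distribution chooses a uniform tag and then a point of that class for the tag. A learner can assemble its training sample from these per-tag samples.

Let $J$ be the set of tags at which $\mathcal E$ occurs. Couple the data at each $t\in J$ with experiment (5). By Lemmas 1 and 2, all draws are valid and all couplings succeed, except with probability $T(m/M+9M/q)<0.025$. Hoeffding's inequality gives $\Pr[|J|<T/3]\le e^{-T/18}$.

In the coupled experiment, fix everything except the orientations and the pairs $(A,A')$ at the tags in $J$. Also fix an advice string. Let $\hat y_t$ be the prediction at $(t,x_t)$, and put $Z_t=s_t\hat y_t$.

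For one tag, write $A_+,A_-$ for the two learners' elements of $\Omega$. For real functions $F,G$,
$$\mathbb E[s\,F(A_+)G(A_-)]=\big\langle F,\tfrac12(P-P^*)G\big\rangle .$$
By Lemma 3, this operator has norm at most $q^{-1/2}$. Its $k$-th tensor power has norm at most $q^{-k/2}$.

Let $L\subseteq J$ have size $k$, and condition on the tags outside $L$. The product $\prod_{t\in L}\hat y_t$ is computed with $ck$ bits. It is therefore constant on each part of a partition into at most $2^{ck}$ rectangles. The Cauchy–Schwarz step of Appendix D gives
$$\Big|\mathbb E\prod_{t\in L}Z_t\Big|\le(2^c/q)^{k/2}\le8^{-k}.$$
Expanding the product yields $\mathbb E\prod_{t\in J}(1+Z_t/2)\le(17/16)^{|J|}$.

If at least three quarters of the tags in $J$ are predicted correctly, this product is at least $(27/16)^{|J|/4}$. Since $(17/16)(27/16)^{-1/4}<2^{-1/10}$, Markov's inequality bounds the probability of this event by $2^{-|J|/10}$. When $|J|\ge T/3$, a union bound over the $2^K$ advice strings gives probability at most $2^{-T/60}$.

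For $T\ge240$, the three failure probabilities sum to less than $0.1$. With probability at least $0.9$, therefore, the instance is valid and every advice string misclassifies at least $T/12$ of the points $(t,x_t)$. Some valid instance then has risk at least $0.9\cdot\frac12\cdot\frac1{12}>1/32$, a contradiction. ∎

### I. Proof of Theorem 4

Let $W_y$ be the span of learner $y$'s sample, and let $k=\lceil2/\epsilon\rceil$. Each learner announces whether $x\in W_y$. If exactly one says yes, it wins. If neither does, the prediction is arbitrary. If both do, predict $+1$ exactly when one of the first $k$ positive examples lies in $W_-$.

This last test can be carried out by sending either those $k$ examples or $N+1$ points spanning $W_-$, followed by one bit. This gives the stated cost.

Among $m+1$ points, at most $N+1$ lie outside the span of the others. Thus $x$ lies outside the span of its own class with probability at most $(N+1)/(m+1)\le\epsilon/2$.

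Any other error requires $x\in W_+\cap W_-$, so $x$ belongs to the inner class. If that class is negative, no positive example lies in $W_-$, and the prediction is correct. If it is positive, an error means that $x$ lies in $W_-$ while $k$ other positive points do not. Conditioned on $W_-$, exchangeability bounds this probability by $1/(k+1)\le\epsilon/2$. ∎

### J. Proof of Theorem 5

The recorded values $\theta$ are nonincreasing. Each is at least $\eta^{N+1}$, because the whole space is always a candidate. Each step thus removes at least $\eta^{N+1}m$ examples, and a learner records at most $Q=\eta^{-N-1}$ flats. Every recorded flat is spanned by the examples it removes, since a smaller flat containing them would have a larger value.

*Training error.* We count ties as errors. Let $H$ be the inner flat. All flats recorded by the inner learner lie in $H$, so every outer example has inner score 0. All but an $\eta$ fraction of the outer examples have positive outer score. The outer training error is at most $\eta$.

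Write the outer records as $(C_j,\theta_j)$, where $\theta_j=\eta^{\dim C_j}w_j$ and $\sum_jw_j\le1$. At most an $\eta$ fraction of the inner examples have inner score 0. Every other misclassified inner example $z$ satisfies
$$z\in C_j\cap H,\qquad 0<F_{\rm in}(z)\le\theta_j$$
for some $j$.

Fix $j$, and suppose that a fraction $f_j>0$ of the inner examples satisfy this condition. All of them are still in $U$ at the first inner step whose value is at most $\theta_j$. The greedy choice at that step gives
$$\eta^{\dim(C_j\cap H)}f_j\le\theta_j.$$
The flat $C_j$ contains an outer example, so $\dim(C_j\cap H)\le\dim C_j-1$. Hence $f_j\le\eta w_j$, and the inner training error is at most $2\eta=\epsilon/4$.

*Generalization.* Sort both learners' flats by decreasing value, placing negative flats first in ties. The prediction is then a decision list of at most $2Q$ flats. Flats have VC dimension at most $N+1$, so by Sauer's lemma these lists have VC dimension $V=O(NQ\log Q)$.

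We use the relative deviation bound [17, Theorem A3.1]. For a family of sets of VC dimension $V$, a sample of size $O((V\log(1/\alpha)+\log(1/\delta))/\alpha)$ has the following property with probability at least $1-\delta$: every set of empirical mass at most $\alpha/2$ has true mass at most $\alpha$.

Apply this to each class with $\alpha=\delta=\epsilon/2$. It gives $e_y\le\epsilon$ at the stated sample size. ∎
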